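# Finite reductions and the complexity of learning with metarules

Claude

*Autonomous unpublished manuscript*

## Abstract

Metarules are second-order clauses that fix the shapes of the clauses an inductive logic programming system may learn. Cropper and Tourret showed that some natural infinite sets of metarules cannot be reduced to finite sets by SLD-resolution. We determine what finite reducibility means for learning. For every set $M$ of metarules that includes a few basic ones, we classify the problem of deciding whether a program built from $M$ fits given examples of a monadic target over dyadic background facts. If a finite set of this kind solves the same tasks as $M$, the problem is in polynomial time. Otherwise it is not, unless the Exponential Time Hypothesis fails. The problem is decidable exactly when the clauses that $M$ expresses either have bounded treewidth or include all clauses. We also characterise, unconditionally, which metarules are redundant for learning and which sets have a finite equivalent.

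## 1 Introduction

A metarule tells an inductive logic programming (ILP) system what shape a clause may have. For instance, the metarule

$$P(A)\leftarrow Q(A,B),R(B)$$

permits the clause $\mathit{eastbound}(A)\leftarrow \mathit{has\_car}(A,B),\mathit{long}(B)$. Meta-interpretive learning (MIL) [16] combines such clauses through recursion and invented predicates. The choice of metarules decides both what can be learned and how hard it is to learn.

Cropper and Tourret [7] studied which metarules can be discarded. They argued that entailment discards too many, and proposed discarding only those that SLD-resolution can recover. They then found that dyadic Datalog has no finite reduction in this sense.

These results concern syntax, and they leave three questions about learning open. Which metarules can be removed without making any task unsolvable? Which infinite sets can be replaced by finite sets that solve the same tasks? And does a learner need a finite set at all, or could it search an infinite fragment efficiently by other means?

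To see the difficulty, allow all dyadic metarules whose variables and literals form a planar graph. Let the background knowledge describe the complete graphs $K_5$ and $K_4$. Take a vertex of the first as a positive example and a vertex of the second as a negative example. This task has nine constants, and the statement that it has no solution is equivalent to the four colour theorem.

We answer all three questions. Under the Exponential Time Hypothesis (ETH), *learning with a set of metarules takes polynomial time if and only if the set has a finite reduction*, where a reduction must preserve the solvable tasks. For planar metarules, and for every other incomplete set of unbounded treewidth, learning is undecidable. The trade-off between efficiency and expressivity is therefore not monotone. As metarules are added, the problem can pass from polynomial to undecidable, and then to coNP-complete.

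### 1.1 Contributions

We associate a class of graphs with each set of metarules (Section 3). Our contributions are:

- We show that this class determines exactly which tasks the set solves, and conversely (Section 4.1).
- We characterise the sets that have a finite reduction (Section 4.2).
- We show that learning with these sets takes polynomial time and that, under ETH, learning with any other set does not (Sections 5.1, 5.2 and 5.4).
- We determine exactly when learning is decidable (Sections 5.3 and 5.4).

## 2 Related work

### 2.1 Reduction of metarules

Cropper and Muggleton [6] reduced metarules by entailment. Cropper and Tourret [7, 25] studied derivation reduction for particular fragments. Patsantzis and Muggleton [19] learn metarules by specialising more general ones. The survey [5] lists the choice of metarules as a major open challenge. In contrast to these works, we compare sets by the tasks they solve, and we treat arbitrary sets that contain the basic metarules.

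### 2.2 Fitting queries to examples

Fitting a union of conjunctive queries is coNP-complete, and takes polynomial time if all queries of treewidth at most $k$, and only those, are allowed [1]; see also [3]. Our coNP case is this known result. Our polynomial algorithm adapts the existential pebble game [11]. Ten Cate [2] studies fitting for propositional formulas over restricted bases.

Treewidth governs the complexity of *evaluating* queries of bounded arity [9]. We find that it governs only the decidability of *learning* them. Tractability needs a stronger condition.

### 2.3 Homomorphisms and minors

Marshall [15] gave an algorithm that tests whether all graphs in a finitely constructible class map to a given graph. Comparing homomorphism *counts* from planar graphs is undecidable [14]. For definable classes of bounded treewidth it takes randomised polynomial time [23], in contrast to our Theorem 4.

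We use the low tree-depth colourings and restricted dualities of Nešetřil and Ossona de Mendez [17, 18], in the coloured form due to Madelaine [13]. Duplicating parts of a graph across separators is an idea from subgraph counting [8, 12]. Obtaining clique minors from crossings in a grid goes back to Robertson and Seymour [21]. Section 5.2 uses Shamir's secret sharing [24].

## 3 Framework

### 3.1 Preliminaries

**Definition 1 (Metarule).** A metarule is a clause $A_0\leftarrow A_1,\dots,A_m$ with $m\ge1$, whose predicates are distinct second-order variables of positive arity and whose arguments are first-order variables.

A metarule is *derivable* from a set $M$ if it is obtained from a member of $M$ by repeatedly resolving a body literal with a member of $M$, without factoring.

**Definition 2 (Admissible set).** A set $M$ of metarules is admissible if it contains the following *basic* metarules for every arity $r$ occurring in $M$ and all $i,j\le r$, where $\bar X=X_1,\dots,X_r$:

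| Name | Metarule |
|---|---|
| B1 | $P(\bar X)\leftarrow Q(X_i)$ |
| B2 | $P(\bar X)\leftarrow Q(X_i,X_j)$ |
| B3 | $P(\bar X)\leftarrow Q(\bar X),R(\bar X)$ |
| B4 | $P(A)\leftarrow Q(A,B)$ |
| B5 | $P(A,A)\leftarrow Q(A)$ |

Adding the basic metarules to a finite set leaves it finite. An admissible set may be infinite, of unbounded arity, and even undecidable.

### 3.2 Meta-interpretive learning

**Definition 3 (Task).** A task is a triple $(B,E^+,E^-)$. Here $B$ is a finite set of function-free monadic and dyadic ground atoms. The sets $E^+$ and $E^-$ consist of atoms $f(c)$, where $c$ occurs in $B$ and the target $f$ does not.

An *$M$-hypothesis* is a finite set $H$ of clauses obtained from members of $M$ by substituting predicate symbols for second-order variables. Recursion and invented predicates are unrestricted. We say that $M$ *solves* the task if, for some such $H$, the program $B\cup H$ entails every atom of $E^+$ and none of $E^-$.

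**Definition 4 (MIL problem).** $\mathrm{MIL}(M)$ is the problem of deciding whether $M$ solves a given task.

**Definition 5 (Finite reduction).** A finite reduction of $M$ is a finite admissible set that solves exactly the same tasks as $M$.

A derivation reduction [7] of an admissible set becomes a finite reduction once the basic metarules are added. Our notion is more liberal, and a finite reduction need not be a subset of $M$.

### 3.3 Graphs of metarules

Graphs are finite and simple. The *graph of a clause* has the first-order variables as vertices, two being adjacent if they occur in a common literal. If the head is monadic, its variable is the *root*.

A graph $G$ is a *minor* of $G'$ if its vertices can be represented by disjoint connected *branch sets* in $G'$, with adjacent vertices represented by adjacent sets. It is a *rooted minor* if, in addition, the branch set of its root contains the root of $G'$.

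**Definition 6 (The class $\mathcal G(M)$).** $\mathcal G(M)$ consists of the connected rooted minors of the graphs of those metarules that are derivable from $M$ and have a monadic head. It is *proper* if it omits some connected rooted graph.

We can now state the main result.

**Theorem 1 (Classification).** For every admissible set $M$, exactly one of the following holds.

1. $M$ has a finite reduction, and $\mathrm{MIL}(M)$ is in polynomial time.
2. $M$ has no finite reduction and $\mathcal G(M)$ has bounded treewidth. Then $\mathrm{MIL}(M)$ is decidable but, under ETH, not in polynomial time.
3. $\mathcal G(M)$ is proper and has unbounded treewidth. Then $\mathrm{MIL}(M)$ is undecidable.
4. $\mathcal G(M)$ is not proper. Then $\mathrm{MIL}(M)$ is coNP-complete.

ETH [10] states that, for some $\varepsilon>0$, 3-SAT on $n$ variables cannot be decided in time $O(2^{\varepsilon n})$.

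A *query* is a constant-free clause with head $f(X)$ and a possibly empty body over the predicates of $B$. It *covers* an example if it entails that example together with $B$. From now on $M$ is admissible.

**Lemma 1 (Solvability).** $M$ solves a task if and only if each positive example is covered by a query that has its graph in $\mathcal G(M)$ and covers no negative example.

*Proof.* Let $H$ be a solution. Take a proof tree of a positive example and resolve together the clauses of $H$ in it. The result is a query that covers the example. It is entailed by $H$, so it covers no negative example. The same resolution steps on the underlying metarules give a metarule with the same graph. The components that miss the root are satisfiable in $B$, so deleting them does not change what the query covers.

For the converse it suffices to define each query $D$ with graph in $\mathcal G(M)$ by an $M$-hypothesis, since we can then take a union. B1, B2 and B4 define the set of all constants of $B$, and B5 then defines equality. With B1–B3 we can therefore define, at every arity in $M$, any conjunction of equalities and background atoms on the arguments, including the empty conjunction.

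Let the graph of $D$ be a rooted minor of that of a derivable metarule $C$. By starting the derivation with B3, we may assume that the head variable occurs in the body. Then every vertex and edge of the graph of $C$ lies in a body literal. Instantiate these literals with conjunctions that impose equality along the edges inside each branch set, and impose each atom of $D$ on variables from the corresponding branch sets. Use a fresh predicate symbol at each resolution step. The resulting hypothesis defines $D$. ∎

**Lemma 2 (Structure of $\mathcal G(M)$).**

1. $\mathcal G(M)$ is closed under *attaching*: identifying the root of one member with any vertex of another, whose root is kept.
2. $\mathcal G(M)$ is decidable and definable in monadic second-order logic (MSO).
3. If $\mathcal G(M)$ is proper, its members are $K_t$-minor-free for some $t$.
4. If $\mathcal G(M)$ has unbounded treewidth, it contains every square grid rooted at a corner.

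*Proof.* (1) B3 and B1 add a monadic literal on any chosen variable of the host metarule. Replay the other derivation on that literal.

(2) By the labelled graph minor theorem [22], rooted graphs are well-quasi-ordered by rooted minors. Hence $\mathcal G(M)$ is defined by connectivity and finitely many excluded rooted minors.

(3) In a connected graph, branch sets can be enlarged until they cover the root. So a member with a $K_t$ minor has every connected rooted graph on at most $t$ vertices as a rooted minor.

(4) Graphs of large treewidth have large grid minors [20]. As in (3), $\mathcal G(M)$ contains large grids rooted at some vertex. That vertex is a corner of a subgrid of at least half the side length. ∎

### 3.4 Coloured graphs

A *$\Gamma$-coloured graph* has a colour from $\Gamma$ at each vertex. Homomorphisms between coloured graphs preserve colours. For a graph $A$, an *$A$-graph* is a graph coloured by a homomorphism to $A$. We colour $A$ itself by the identity.

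Let $a$ be a vertex of $A$, let $A'$ be a $V(A)$-coloured graph, and let $S$ be a set of vertices of $A'$ of colour $a$. In the task $\langle A,a,A',S\rangle$, the background knowledge describes the disjoint union of $A$ and $A'$ using a symmetric edge predicate and one monadic predicate per colour. The positive example is $f(a)$ and the negative examples are $f(s)$ for $s\in S$.

**Lemma 3 (Graph tasks).** $M$ solves $\langle A,a,A',S\rangle$ if and only if some $A$-graph $U\in\mathcal G(M)$ with root of colour $a$ has no homomorphism to $A'$ that sends the root into $S$.

*Proof.* The query describing such a $U$ satisfies Lemma 1. Conversely, a connected query covering $f(a)$ maps into $A$, which makes its graph an $A$-graph. A homomorphism of the stated kind would show that the query covers a negative example. ∎

An *elimination forest* of a graph is a rooted forest on its vertices in which every edge joins a vertex to an ancestor. Each vertex counts as its own ancestor and descendant. We use the following theorem.

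**Low tree-depth colourings [17].** For all $t$ and $p$ there is $N$ such that every $K_t$-minor-free graph $U$ has a map $\chi:V(U)\to[N]$ with this property: for each $I\subseteq[N]$ with $|I|\le p$, the subgraph $U_I$ induced on $\chi^{-1}(I)$ has an elimination forest of height at most $p$.

Fix these forests. The *base colour* of a vertex records its value under $\chi$ and its depth in each forest containing it. If $U$ is rooted, we first give the root its own value of $\chi$ and put it on top of each forest containing it. The number of base colours depends only on $t$ and $p$. The *profile* of an injective homomorphism $\pi:H\to U$ is the base colouring that it induces on $H$.

**Lemma 4 (Profiles).** Let $H$ be connected with at most $p$ vertices. A profile $\sigma$ determines an elimination tree $T_\sigma$ of $H$ in which the descendants of each vertex induce a connected subgraph. For $\pi,\pi':H\to U$ with profile $\sigma$ and $v\in V(H)$:

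1. if $\pi(v)=\pi'(v)$, then $\pi$ and $\pi'$ agree on all ancestors of $v$;
2. otherwise the two images of the descendants of $v$ are disjoint and non-adjacent.

*Proof.* Let $I$ be the set of values of $\chi$ in $\sigma$, and use depths in the forest of $U_I$. In a connected subgraph of $U_I$, the vertex of least depth is an ancestor of all the others. Make the vertex of $H$ of least depth the root of $T_\sigma$, delete it, and recurse on the components. Then $\pi$ and $\pi'$ send ancestors to ancestors. Claim 1 holds because a vertex has at most one ancestor at each depth. Claim 2 holds because distinct vertices of equal depth have disjoint, non-adjacent subtrees. ∎

The next lemma is from [13, 17, 18]. We include the proof because we need it to be effective. A graph is *$\mathcal F$-free* if no member of $\mathcal F$ maps to it.

**Lemma 5 (Restricted duality).** Fix $t$ and $p\ge2$. Given a finite $\Gamma$ and a set $\mathcal F$ of connected $\Gamma$-coloured graphs with at most $p$ vertices, one can compute an $\mathcal F$-free $\Gamma$-coloured graph $Y$ to which every $\mathcal F$-free, $K_t$-minor-free, $\Gamma$-coloured graph maps.

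*Proof.* Consider a coloured graph with an elimination forest of height at most $p$. Suppose that two sibling subtrees, or two trees, are isomorphic, respecting colours and adjacency to ancestors. Then one can be folded onto the other. Folding bottom-up maps the graph to a subgraph of computably bounded size. Let $D$ be the disjoint union of all $\mathcal F$-free graphs of at most that size. It is $\mathcal F$-free because the members of $\mathcal F$ are connected.

Assume $N\ge p$. A vertex of $Y$ of colour $\gamma$ consists of an index $i\in[N]$ and, for each $p$-set $I\ni i$, a vertex $d_I$ of $D$ of colour $\gamma$. Two vertices are adjacent if their entries $d_I$ are adjacent for every $I$ containing both indices. The image of a member of $\mathcal F$ would have all its indices in one $I$, and so would project to $D$. Hence $Y$ is $\mathcal F$-free. If $U$ is $\mathcal F$-free and $K_t$-minor-free, each $U_I$ maps to $D$, and these maps together with $\chi$ map $U$ to $Y$. ∎

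For a connected rooted graph $G$, a *rooted $G$-graph* is a $G$-graph whose root is coloured by the root of $G$. A *copy* of $G$ in it is a homomorphism from $G$ that preserves colours and the root. Copies are injective.

**Lemma 6 (Rooted duality).** Fix $t$, $G$, a finite set $\Delta$ of labels, and a set of *allowed* labellings $V(G)\to\Delta$. There are a $(V(G)\times\Delta)$-coloured graph $Y$ and a set $S$ of its vertices having the colour of the root of $G$, such that:

1. every homomorphism $G\to Y$ that preserves $V(G)$-colours and sends the root into $S$ induces an allowed labelling;
2. every $\Delta$-labelled, $K_t$-minor-free, rooted $G$-graph in which all copies of $G$ have allowed labellings maps to $Y$ with its root sent into $S$.

*Proof.* Add a bit to the colours, set only at the root in the graphs of claim 2. Apply Lemma 5, forbidding $G$ with any disallowed labelling, its root bit set, and its other bits arbitrary. Let $S$ consist of the vertices with the root's colour and the bit set. ∎

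## 4 Reduction of metarules

### 4.1 Redundancy

We first show that $\mathcal G(M)$ captures exactly what $M$ can learn.

**Theorem 2 (Redundancy).** Let $M$ and $M'$ be admissible. Then $M$ solves every task that $M'$ solves if and only if $\mathcal G(M')\subseteq\mathcal G(M)$.

*Proof.* The inclusion suffices by Lemma 1. Suppose that $G\in\mathcal G(M')\setminus\mathcal G(M)$ has root $a$. Then $\mathcal G(M)$ is $K_t$-minor-free for some $t$, and none of its members contains a copy of $G$. Take $Y$ and $S$ from Lemma 6 with a single label and no allowed labelling. By Lemma 3, $M'$ solves $\langle G,a,Y,S\rangle$ and $M$ does not. ∎

Thus non-basic metarules can be removed without losing a task exactly when their removal leaves $\mathcal G(M)$ unchanged.

### 4.2 Finite reductions

A finite set can build a large clause only through invented predicates, and B3 can duplicate whatever such a predicate defines. This is the property that characterises finite reducibility.

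**Definition 7 (Nesting).** A nesting of a connected rooted graph $G$ is a family of non-empty connected vertex sets, called *blocks*, such that:

- $V(G)$ is a block, and no other block contains the root;
- any two blocks are either nested, or disjoint and non-adjacent.

The *part* of a block consists of its vertices that lie in no smaller block. The *width* of the nesting is the largest size of a part.

Call the blocks other than $V(G)$ *inner*. The *$r$-fold expansion* has a vertex $(v,s)$ for each $v\in V(G)$ and each map $s$ from the inner blocks containing $v$ to $[r]$. Vertices $(v,s)$ and $(v',s')$ are adjacent if $vv'$ is an edge and $s,s'$ agree where both are defined. Expansions are connected rooted graphs and grow with $r$. A nesting is *safe* if all its expansions lie in $\mathcal G(M)$.

**Theorem 3 (Finite reducibility).** $M$ has a finite reduction if and only if $\mathcal G(M)$ is proper and, for some $k$, each of its members has a safe nesting of width at most $k$. In that case $\mathcal G(M)$ has bounded treewidth.

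*Proof.* **Necessity.** By Theorem 2 we may assume that $M$ is finite, with at most $k$ first-order variables per metarule. Let $G\in\mathcal G(M)$. View a derivation witnessing this as a rooted tree with one node per metarule used, and apply all unifiers. For $v\in V(G)$, the nodes containing a variable from the branch set of $v$ form a subtree $\tau_v$. Adjacent vertices have intersecting subtrees, and a node lies in at most $k$ subtrees. So $G$ has treewidth less than $k$, and $\mathcal G(M)$ is proper.

For a node $x$, let $Z_x$ be the set of $v$ such that $\tau_v$ consists of descendants of $x$. These sets shrink along branches, and those of incomparable nodes are disjoint and non-adjacent. Hence the components of the graphs $G[Z_x]$ form a nesting. For a block $W$, let $x_W$ be the lowest node $x$ with $W\subseteq Z_x$. A vertex $v\in W$ with $x_W\notin\tau_v$ lies in a smaller block, so the width is at most $k$.

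To prove safety, use B3 to replace each literal resolved upon by $r$ copies, and continue recursively on each copy. A copy of a node $x$ is named by an index in $[r]$ at each non-root node on the path to $x$. For each copy of the top node of $\tau_v$, the copies of the branch set of $v$ at and below it form a connected set. These sets are pairwise disjoint.

Represent $(v,s)$ by the set with index $s(W)$ at $x_W$ for each inner block $W\ni v$, and index 1 elsewhere. This is well defined and injective, because $W$ is the component of $v$ in $G[Z_{x_W}]$. Adjacent vertices in $Z_x$ lie in the same component of $G[Z_x]$. So adjacent vertices of the expansion receive equal indices at all nodes common to their paths, and their sets are adjacent. The expansion therefore lies in $\mathcal G(M)$.

**Sufficiency.** Let $\mathcal G(M)$ be $K_t$-minor-free. Call a rooted graph *good* if the component of its root lies in $\mathcal G(M)$.

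A *piece* is a graph with a tuple of boundary vertices, possibly with repetitions. Gluing a piece onto a tuple identifies corresponding entries and discards loops and parallel edges. We write $H\oplus H'$ for two pieces glued along their boundaries. Write $H\preceq H'$ if, whenever gluing $H'$ onto a tuple in a rooted graph gives a good graph, so does gluing $H$ there.

This preorder is preserved when both sides are glued into the same larger piece. It holds if $H$ arises from $H'$ by contracting edges and deleting edges or non-boundary vertices. Goodness is MSO-definable. Hence, by Courcelle's recognisability theorem [4], $\preceq$ has finitely many equivalence classes for each boundary length.

Take $G\in\mathcal G(M)$ with at least two vertices and a safe nesting of width at most $k$. For an inner block $W$, let $\partial W$ list its neighbours outside $W$. The $t$-fold expansion has $t$ disjoint copies of $W$ adjacent to one copy of $\partial W$. Since $K_{t,t}$ has a $K_t$ minor, $|\partial W|<t$.

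Define pieces $H_W^r$ with boundary $\partial W$ recursively. Take the part of $W$, the vertices $\partial W$, and the edges of $G$ among these that have an end in the part. Glue $H^r_{W'}$ onto $\partial W'$ for each maximal block $W'\subsetneq W$. Then glue $r$ copies of the result along $\partial W$. The same construction for $W=V(G)$, without the last step, gives the $r$-fold expansion.

The pieces $H_W^r$ grow with $r$, so their class is eventually constant. Call this class the *sort* of $W$. Over all $G$ there are finitely many sorts. A representative $T$ of a sort satisfies

$$T\oplus T\preceq T\qquad\text{and}\qquad K\preceq T,\tag{1}$$

where $K$ is the complete graph on the boundary. The first holds because $H_W^r\oplus H_W^r\subseteq H_W^{2r}$. For the second, contract one copy of $W$ into each boundary vertex.

Give each sort its own arity, greater than $t+2$. A literal of that sort lists a boundary tuple and repeats the last entry to fill the arity. Each block $W$ now yields a metarule:

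- its head has the sort of $W$ and arguments $\partial W$, or is monadic on the root if $W=V(G)$;
- its body has a dyadic literal for each edge used above;
- its body also has a literal of the sort of $W'$ on $\partial W'$ for each maximal block $W'\subsetneq W$, where literals with equal sorts and arguments are kept only once.

These metarules have at most $k+t$ first-order variables, so there are finitely many. Add the basic metarules to obtain $M'$. Since B3 restores the omitted duplicates, $\mathcal G(M)\subseteq\mathcal G(M')$.

For the other inclusion, let a monadic literal stand for a vertex, a dyadic literal for an edge, and a sorted literal for the representative of its sort. In a derivation starting from a monadic head, every literal of higher arity is padded as above, so we may ignore the padding. For a metarule $C$, form $\widehat C$ from its variables by gluing on the pieces for which its body literals stand. Its boundary is the tuple of head arguments.

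For each $C\in M'$ we have $\widehat C\preceq T$, where $T$ is the piece for which the head stands. For B1–B3 this follows from (1), and for B5 by contraction. For an inner block it follows from the definition of sorts. For B4 and for the blocks $V(G)$, the graph $\widehat C$ is good, so Lemma 2(1) applies.

By induction on resolution steps, $\widehat C$ is good for every $C$ with monadic head derivable from $M'$. By (1), so is the graph of $C$. Hence $\mathcal G(M')=\mathcal G(M)$, and $M'$ is a finite reduction by Lemma 1. ∎

## 5 Complexity of learning

### 5.1 Sets with a finite reduction

**Proposition 1 (Tractability).** If $M$ has a finite reduction, then $\mathrm{MIL}(M)$ is in polynomial time.

*Proof.* We may assume that $M$ is finite. For each arity in $M$, start with all pairs $(\bar c,\bar d)$ of tuples of constants. Repeatedly delete a pair if either:

1. some predicate of $B$ holds of $\bar c$ but not of $\bar d$; or
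2. some metarule has an assignment $\theta$ of its first-order variables with head tuple $\bar c$, but no assignment $\theta'$ with head tuple $\bar d$ such that $(\bar Y\theta,\bar Y\theta')$ is still present for each body tuple $\bar Y$.

This takes polynomial time. If a pair survives, induction on proof trees shows that, under any $M$-hypothesis, every predicate true of $\bar c$ is true of $\bar d$.

For each deleted pair, an $M$-hypothesis defines a relation that contains $\bar c$ but not $\bar d$. This is clear in case 1. In case 2, instantiate the body literal on $\bar Y$ with the intersection of the relations already found for pairs $(\bar Y\theta,\cdot)$, or with the full relation if there are none. Intersections are available by B3, and unions by using several clauses. So the task is solvable exactly when every pair consisting of a positive and a negative example is deleted. ∎

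### 5.2 Sets without a finite reduction

Suppose that $\mathcal G(M)$ is proper and $M$ has no finite reduction. Fix $k\ge1$. By Theorem 3, some $G\in\mathcal G(M)$ has no safe nesting of width at most $k$. Since $G$ has finitely many nestings, we can choose $r$ such that none of width at most $k$ has its $r$-fold expansion in $\mathcal G(M)$.

We show that each copy of $G$ then contains $k$ vertices that cannot be varied independently.

**Lemma 7 (Layers).** There is $g$ such that every rooted $G$-graph $U\in\mathcal G(M)$ has vertex sets $F_i\subseteq L_i$, for $i\in[g]$, with these properties:

1. each component of $U[L_i]$ contains at most $k$ vertices of $F_i$, and they have distinct colours;
2. for each copy $\pi$ of $G$ there are $i$ and a connected $W\subseteq V(G)$ such that $\pi(W)\subseteq L_i$ and $\pi$ sends $k$ non-root vertices of $W$ into $F_i$.

*Proof.* Apply Lemma 4 with $H=G$, and consider the copies with a fixed profile $\sigma$. The root of $T_\sigma$ is the root of $G$. By Lemma 4(1), the vertices used by these copies form a tree, in which the parent of $\pi(v)$ is the image under $\pi$ of the parent of $v$. A vertex is adjacent in $U$ to an ancestor in this tree whenever their colours are adjacent in $G$.

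Define the *kind* of a vertex of this tree bottom-up. It consists of the colour and the number of children of each kind, counted up to $r$. A non-root vertex is *common* if its parent has at least $r$ children of its kind. Otherwise it is *rare*, and we give it a number below $r$ that distinguishes it from its siblings of that kind.

The *signature* of a copy $\pi$ records $\sigma$ and, for each $v$, the kind of $\pi(v)$ and its number if it is rare. The number of signatures is bounded by some $g$ independent of $U$. We construct one pair $F\subseteq L$ for each signature that occurs, and leave any remaining pairs empty.

Fix a signature. The set $V(G)$ and the descendant sets in $T_\sigma$ of the vertices with common images form a nesting. Its $r$-fold expansion is a rooted subgraph of $U$. Indeed, going down from the root, we can choose $r$ children of the prescribed kind at each common position and one at each rare position. By the choice of $r$, some block $W$ has a part with more than $k$ vertices.

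Let $u$ be the top vertex of $W$, and let $W_0$ consist of $k$ non-root vertices of its part. Let $L$ and $F$ be the unions of $\pi(W)$ and $\pi(W_0)$ over the copies with this signature. Property 2 holds by construction.

Two such copies that differ at $u$ send $W$ to disjoint, non-adjacent sets, by Lemma 4(2). Two that agree at $u$ agree on the whole part, since every other vertex of the part is rare and so is determined by its parent, kind and number. This proves property 1. ∎

We now encode a truth assignment so that any $k$ vertices determine it.

**Theorem 4 (Intractability).** If $\mathcal G(M)$ is proper and $M$ has no finite reduction, then $\mathrm{MIL}(M)$ is not in polynomial time, unless ETH fails.

*Proof.* Fix $k$, $G$ and $g$ as above. Fix a field $\mathbb F$ with $2^\ell\ge|V(G)|$ elements, and distinct $\xi_v\in\mathbb F$ for $v\in V(G)$. Take $Y$ and $S$ from Lemma 6, where labels record membership in the sets $F_i\subseteq L_i$ and the allowed labellings are those satisfying property 2 of Lemma 7. None of these objects depends on the input.

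Let $\varphi$ be a 3-CNF formula with $n$ variables. Split the variables, after padding, into $m=\lceil n/(k\ell)\rceil$ groups of size $k\ell$. Read a truth assignment as the coefficients of polynomials $p_1,\dots,p_m$ over $\mathbb F$ of degree less than $k$. The *share* of $v$ is $(p_1(\xi_v),\dots,p_m(\xi_v))$.

Let $A$ have vertex set $V(G)\times\mathbb F^m$, with adjacency inherited from $G$. Let $a$ be the root of $G$ paired with $0$.

An *objection* consists of a clause of $\varphi$ and, for each group $j$ that the clause meets, a polynomial $q_j$ of degree less than $k$, such that these polynomials falsify the clause. There are $O(|\varphi|)$ objections. A pair $(v,x)$ *confirms* the objection if $x_j=q_j(\xi_v)$ for all these $j$.

A vertex of $A'$ is a tuple $(y,x,o_1,\dots,o_g)$, where $y\in V(Y)$ has $G$-colour $v$, $x\in\mathbb F^m$, and the $o_i$ are objections. We require that $(v,x)$ confirms $o_i$ whenever $y$ is labelled $F_i$. The colour of the tuple is $(v,x)$. Two tuples are adjacent if their first entries are adjacent in $Y$ and they have the same $o_i$ whenever both are labelled $L_i$. Let $S'$ consist of the tuples with $y\in S$ and $x=0$.

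We claim that $M$ solves $\langle A,a,A',S'\rangle$ exactly when $\varphi$ is satisfiable.

Given a satisfying assignment, make $G$ an $A$-graph by pairing each non-root vertex with its share and the root with $0$. Suppose that it maps to $A'$ with its root in $S'$. By Lemma 6(1), some connected set is labelled $L_i$ and has $k$ non-root vertices labelled $F_i$. The objection $o_i$ is constant on this set, so $k$ shares confirm it. Hence $q_j=p_j$ for each group $j$ in it, and the assignment falsifies a clause. This is a contradiction, so the task is solvable by Lemma 3.

Now let $\varphi$ be unsatisfiable, and let $U\in\mathcal G(M)$ be an $A$-graph with root of colour $a$. It is a rooted $G$-graph, so Lemmas 7 and 6 label it and map it to $Y$. In each component of $U[L_i]$, interpolation gives an assignment whose shares are the values carried by the vertices of $F_i$. That assignment falsifies a clause, which gives an objection confirmed by all these vertices. Use it as $o_i$ throughout the component, and choose $o_i$ arbitrarily outside $L_i$. This maps $U$ to $A'$ with its root in $S'$, so the task is unsolvable.

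The task can be built in time $2^{2n/k}|\varphi|^{O(1)}$. An algorithm for $\mathrm{MIL}(M)$ with exponent $c\ge1$ would therefore decide 3-SAT in time $2^{2cn/k}|\varphi|^{O(1)}$. Since $k$ is arbitrary and $c$ does not depend on it, ETH would fail. ∎

### 5.3 Sets of unbounded treewidth

We now encode computations on grids. The difficulty is that a member of $\mathcal G(M)$ may contain many overlapping grids, whose computations could interfere. We show that excluding a minor prevents this.

#### 5.3.1 The source problem

An instance consists of a finite alphabet $\Sigma$, distinct symbols $\#,h\in\Sigma$, and a map $\delta:\Sigma^2\to\Sigma$. Define an array on $\mathbb N^2$ by

$$\omega(x,0)=\omega(0,y)=\#,\qquad \omega(x,y)=\delta\big(\omega(x-1,y),\,\omega(x,y-1)\big)\quad(x,y\ge1).$$

It is undecidable whether $h$ occurs in $\omega$. To see this, simulate a Turing machine on blank tape by a cellular automaton with local rule $\rho(z,z',z'')$, started from one non-blank cell $s$, in which $h$ signals halting. Let $\Sigma$ contain $\#$, the states and the pairs of states. Put

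$$\delta(\#,\#)=s,\qquad\delta(z,z')=(z,z'),\qquad\delta((z,z'),(z',z''))=\rho(z,z',z''),$$

and let a single argument $\#$ supply a blank for the missing cell. The antidiagonal $x+y=2j+2$ then contains the configuration at time $j$.

#### 5.3.2 Patches

Fix $t$ and put

$$b=t^2(2t+2),\qquad k=b^2,\qquad L=2k+2t,\qquad q=2L+2.$$

Let $P=[-L,L]^2$ and $Q=[-2k,2k]^2$, viewed as grids. Positions in $Q$ are *inner*.

The graph $A$ has vertices $(i,j,\mu,\nu)\in\mathbb Z_q^2\times\{0,1\}^2$. We call $(i,j)$ the *residue*, $\mu$ the *column mark* and $\nu$ the *row mark*. A vertex is *marked* if either mark is set. The edges join $(i,j,\mu,\nu)$ to $(i+1,j,\mu',\nu)$ and to $(i,j+1,\mu,\nu')$, for all $\mu',\nu'$.

A *patch* in an $A$-graph $U$ is a graph homomorphism $\pi:P\to U$ such that the residue of $\pi(u)$ is that of $\pi(0)$ plus $u$. In a patch, column marks are constant along columns and row marks along rows. Two patches are *aligned* if their centres have the same residue. For aligned patches, $\pi(u)=\pi'(v)$ implies $u=v$. In particular, patches are injective.

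**Lemma 8 (Overlap).** In a $K_t$-minor-free $A$-graph, two aligned patches either agree on fewer than $k$ inner positions or differ on fewer than $k$ inner positions.

*Proof.* Call an inner position *split* if the patches $\pi,\pi'$ differ there but agree at a neighbouring position. Suppose that split positions occur in at least $b$ columns. Choose $t^2$ of them whose columns are pairwise at least $2t+2$ apart.

We route $2t$ paths through $P$ from left to right. Initially the upper $t$ are red and the lower $t$ are blue. At each chosen position, a red path crosses the blue path directly below it. After $t^2$ such exchanges, every red path has crossed every blue path once.

At a chosen position $(x,y)$, the blue path runs along row $y$ from column $x-1$ to column $x+1$. The red path runs through

$$(x-1,y+1),\ (x,y+1),\ (x,y),\ (x,y-1),\ (x+1,y-1).$$

The other paths run straight along rows $y+2,y+3,\dots$ and $y-2,y-3,\dots$. These rows lie in $P$.

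Consecutive crossings are joined across a strip of more than $2t$ columns. Any set of fewer than $2t$ positions misses a column of the strip, the row of a left endpoint and the row of a right endpoint. So Menger's theorem gives $2t$ disjoint joining paths. By planarity they preserve the vertical order.

Map red paths by $\pi$ and blue paths by $\pi'$. The images are pairwise disjoint, because paths meet only at split positions. At each crossing, all four neighbouring positions lie on the two crossing paths, and the patches agree at one of them. So the two images are adjacent. This gives a $K_{t,t}$ minor and hence a $K_t$ minor, a contradiction.

Thus split positions occupy fewer than $b$ columns and, by symmetry, fewer than $b$ rows. On each remaining row or column of $Q$, the patches agree everywhere or differ everywhere. These rows and columns intersect, so they all behave alike. The positions that behave otherwise lie in both an exceptional row and an exceptional column. There are fewer than $b^2=k$ of them. ∎

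Call aligned patches *equivalent* if they agree on at least $k$ inner positions. By Lemma 8 they then differ on fewer than $k$. Since $|Q|=(4k+1)^2>3k$, this is an equivalence relation. Equivalent patches agree somewhere in the central column and somewhere in the central row. So the marks of the centre depend only on the class.

A *square* is defined like a patch, with domain $[-L-1,L]^2$. It contains a *main*, a *west*, a *south* and a *south-west* patch, centred at $(0,0)$, $(-1,0)$, $(0,-1)$ and $(-1,-1)$.

Say that a class $\kappa'$ is *west of* $\kappa$ if some square contains a patch in $\kappa$ and, one step to its left, a patch in $\kappa'$. Define *south of* likewise. Shifting two equivalent patches by the same step leaves at least $|Q|-k-(4k+1)\ge k$ agreements. Hence each class has at most one class to its west and at most one to its south.

A labelling of the patches by $\Sigma\cup\{\bot\}$ is *valid* if in every square:

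- (V1) if the centre of the main patch is marked, the main label is $\#$;
- (V2) if it is unmarked and the west and south labels $z,z'$ differ from $\bot$, the main label is $\delta(z,z')$;
- (V3) the main label is not $h$.

**Lemma 9 (Labelling).** If $h$ does not occur in $\omega$, then every $K_t$-minor-free $A$-graph has a valid labelling that is constant on classes.

*Proof.* Label the marked classes $\#$. While some square has an unlabelled main class and labelled west and south classes, label its main class by (V2). Then give the remaining classes the label $\bot$. Conditions (V1) and (V2) hold, since west and south classes are unique.

Let $x(\kappa)$ be the least number of westward steps from $\kappa$ to a class with the column mark. Let $y(\kappa)$ be the least number of southward steps to a class with the row mark. Suppose that $\kappa$ is labelled by (V2), using a square whose other classes are $\kappa_w,\kappa_s,\kappa_{sw}$. We prove by induction on the order of labelling that $x(\kappa)$ and $y(\kappa)$ are finite, that

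$$x(\kappa_s)=x(\kappa),\qquad y(\kappa_w)=y(\kappa),$$

and that the label of $\kappa$ is $\omega(x(\kappa),y(\kappa))$.

Neither $\kappa$ nor $\kappa_s$ has the column mark, so $x(\kappa)=1+x(\kappa_w)$ and $x(\kappa_s)=1+x(\kappa_{sw})$. If $\kappa_w$ has the column mark, then so does $\kappa_{sw}$, and both values are 1. Otherwise $\kappa_w$ is unmarked and was labelled earlier, so $x(\kappa_{sw})=x(\kappa_w)$ is finite by induction. The argument for $y$ is symmetric.

In either case $\kappa_w$ has label $\omega(x(\kappa)-1,y(\kappa))$. Likewise $\kappa_s$ has label $\omega(x(\kappa),y(\kappa)-1)$. This completes the induction, and (V3) follows. ∎

#### 5.3.3 The reduction

**Theorem 5 (Undecidability).** If $\mathcal G(M)$ is proper and has unbounded treewidth, then $\mathrm{MIL}(M)$ is undecidable.

*Proof.* Let $\mathcal G(M)$ be $K_t$-minor-free, and use the objects above. We first store the labels of patches at vertices.

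Apply Lemma 4 with $H=Q$ and $p=q^2$, adding the colour in $A$ to each base colour. The profile of a patch is that of its restriction to $Q$. The grid $Q$ has treewidth $4k+1$, so each tree $T_\sigma$ has a position $u_\sigma$ with at least $k$ ancestors. For colourings $\sigma$ of $Q$ that never arise as profiles, choose $u_\sigma$ arbitrarily. These finitely many choices depend only on $t$. By Lemma 4(1), two patches with profile $\sigma$ that agree at $u_\sigma$ are equivalent.

A colour in $\Gamma$ consists of a base colour and a table that assigns an element of $\Sigma\cup\{\bot\}$ to each $\sigma$. In a $\Gamma$-coloured graph, a patch with profile $\sigma$ *reads* its label from entry $\sigma$ of the table at position $u_\sigma$. By the preceding paragraph, every labelling of a $K_t$-minor-free $A$-graph that is constant on classes is read from some $\Gamma$-colouring.

Let $\mathcal F$ consist of the $\Gamma$-coloured squares whose labels, so read, violate (V1), (V2) or (V3). Compute $Y$ by Lemma 5. Let $a$ be the unmarked vertex of $A$ with residue $(-L-1,-L-1)$, and let $S$ be the set of vertices of $Y$ with that colour in $A$. We claim that $M$ solves $\langle A,a,Y,S\rangle$ exactly when $h$ occurs in $\omega$.

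If $h$ does not occur, Lemma 9 gives every $A$-graph in $\mathcal G(M)$ an $\mathcal F$-free $\Gamma$-colouring. It therefore maps to $Y$, and the task is unsolvable by Lemma 3.

Suppose that $h$ occurs within $[0,n]^2$. Let $U$ be the grid $[-L-1,n+L]^2$, rooted at its lower left corner. It lies in $\mathcal G(M)$ by Lemma 2(4). Give $(x,y)$ its residue modulo $q$, the column mark if $x=0$, and the row mark if $y=0$.

A homomorphism from this $A$-graph to $Y$ would induce an $\mathcal F$-free $\Gamma$-colouring. By (V1) and (V2), the patch centred at each $(x,y)\in[0,n]^2$ would read $\omega(x,y)$. This contradicts (V3). So the task is solvable by Lemma 3. ∎

### 5.4 The remaining cases

**Proposition 2 (Decidable cases).** If $\mathcal G(M)$ has bounded treewidth, then $\mathrm{MIL}(M)$ is decidable. If $\mathcal G(M)$ is not proper, then $\mathrm{MIL}(M)$ is coNP-complete.

*Proof.* View a query as a rooted structure over the predicates of $B$. That it covers a given example is an MSO property, using one set variable per constant. By Lemma 2(2), the condition on a query in Lemma 1 is therefore an MSO sentence computable from the task. It is decidable whether an MSO sentence has a finite model of at most a given treewidth [4].

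If $\mathcal G(M)$ is not proper, the query describing the component of a positive example in $B$ is available, and it is the most specific connected query covering that example. So the task is unsolvable exactly when some such component maps to $B$ with the positive example sent to a negative one. This is in NP. For hardness, let $B$ describe a connected graph and a disjoint triangle. Take a vertex of the graph as positive and a vertex of the triangle as negative. The task is unsolvable exactly when the graph is 3-colourable. ∎

### 5.5 Summary

*Proof of Theorem 1.* By Theorem 3, a finite reduction forces bounded treewidth, so the four cases are exclusive and exhaustive. Their complexities are given by Propositions 1 and 2 and Theorems 4 and 5. ∎

ETH implies $\mathrm P\ne\mathrm{NP}$, so under ETH only the first case is polynomial. All four cases occur:

| Case | Example, with the basic metarules added | $\mathrm{MIL}(M)$ |
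|---|---|---|
| 1 | Any finite set | Polynomial |
| 2 | The irreducible clauses $C_{I_m}$ of [7, Section 5.1] | Decidable; not polynomial under ETH |
| 3 | All dyadic metarules with planar graphs | Undecidable |
| 4 | The four infinite fragments of [7], at any arity $a\ge2$ | coNP-complete |

To check the table, note that by B4 and B3, $\mathcal G(M)$ contains the graph of every connected member of $M$ with a dyadic head. The fragments in the last row contain all cliques. Resolving dyadic metarules glues graphs along a vertex or an edge and takes a minor. It therefore preserves planarity and any bound on treewidth, which gives the third row.

The graph of $C_{I_m}$ is a ladder with two further adjacent vertices, one joined to each end rung. It is planar and 3-connected, and has treewidth at most 4. In a planar class, an inner block of a safe nesting has at most two outside neighbours, since otherwise an expansion has a $K_{3,3}$ minor. By 3-connectivity, every block then misses at most two vertices. The width thus grows with $m$, and Theorem 3 gives the second row.

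## 6 Conclusions and further work

Cropper and Tourret sought finite reductions in order to keep hypothesis spaces small. We have shown that, under ETH, finite reducibility in the sense of Definition 5 is exactly the condition for learning in polynomial time, whatever algorithm is used. An infinite fragment cannot be handled efficiently unless a finite set could replace it. Beyond bounded treewidth, every incomplete choice of metarules makes learning undecidable.

### 6.1 Limitations and future work

Our tasks have a monadic target and background facts of arity at most two. The lower bounds apply to any wider class of tasks, but the upper bounds and the characterisations would need further work there. We also assume the basic metarules and distinct predicate variables, and we place no bound on the size of a hypothesis.

Theorem 4 depends on ETH. It would be useful to weaken this assumption and to find the exact complexities within case 2. Finally, Theorem 3 relies on the graph minor theorem, so it shows that a finite reduction exists without bounding its size.
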